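# When Do Finite Certificates Reach the Exact Disturbance Margin of a Monotone System?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns discrete-time monotone control systems with additive disturbances and a compact, lower closed safety constraint. Their safety is commonly certified by a robust controlled invariant that is a finite union of boxes. We ask whether such a certificate still exists at the *margin*, the largest disturbance level at which safety is possible. For finitely many control inputs and one maximal disturbance, we prove that it does for an open and dense set of $C^1$ systems, in every dimension and without any contraction assumption. For these systems the certificate comes from one finite trajectory, whose periodic input is unique up to a shift and is unchanged by small perturbations. Neither hypothesis can be dropped. With finitely many but at least two maximal disturbances, an open set of systems has no finite certificate at the margin. With an interval of inputs, in dimension at least two, the same holds for the generic system in some open set.

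## 1 INTRODUCTION

A robust controlled invariant proves that a system can be kept safe forever, and the proof is most useful when it is finite. For monotone systems, Saoud and Arcak [1] give two finite forms of it. A lower closed set is verified by checking only its maximal elements. Such a set is also generated by any *feasible* trajectory, meaning one that stays safe until it falls below its own past.

In this paper, we ask whether these certificates lose any robustness. We enlarge the disturbance set up to the last level at which an invariant exists, and call the system *exact* if some invariant at that level is a finite union of boxes. We assume that disturbances are additive, that the disturbance set has finitely many maximal elements, all strictly positive, and that the constraint is compact and lower closed. The answer has three parts.

- With finitely many inputs and one maximal disturbance, an open and dense set of $C^1$ monotone systems is exact. One periodic input is optimal for such a system and all its neighbors (Theorem 3), and a finite test recognizes the margin (Proposition 6).
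- With finitely many inputs and at least two maximal disturbances, exactness fails on an open set (Theorem 4).
- With an interval of inputs, one maximal disturbance and dimension at least two, exactness fails generically in an open set (Theorem 5).

**Related work:** The closest result is due to Sadraddini and Belta [2], extended to temporal specifications in [3]. For one maximal disturbance, they show that a safe system has a periodic certificate, called an s-sequence, once the disturbance is reduced by $\varepsilon>0$. Their bound on its length is $O(\varepsilon^{-n})$. For generic systems with finitely many inputs, Theorem 3 replaces this by a bound independent of $\varepsilon$ that also holds at $\varepsilon=0$. Recent work builds barrier certificates from trajectories [4] and computes invariants or abstractions on grids [5, 6]. To our knowledge, exactness at the margin has not been studied.

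Theorem 3 is related to typical periodic optimization. Contreras [7] proved that a generic Lipschitz observable over an expanding map has its best average on a periodic orbit; see [8–10] for extensions. Moreira [11] proved a minimax version for surface horseshoes, with density in the $C^\infty$ topology. Those results optimize an observable over a hyperbolic or symbolic system. Here the modes need not be contracting or invertible, and the margin is not given by an observable.

Our proof borrows several ideas. Penalizing the distance to an orbit comes from [7, 12]. Lemma 1 rests on the classical contraction property of positive matrices [13], and Lemma 2 parallels the non-ordering of limit sets [14]. Lemma 3 adapts the irreducibility of minimal maps [15]. The choice of a center in Lemma 5 is a variational form of the selection of close returns in Pugh's closing lemma [16].

Section 2 describes the systems, and Section 3 expresses the margin through trajectories. Section 4 contains the generic result, and Section 5 the two negative results. Sections 6 and 7 give an algorithm and an example. The proofs are collected in the appendix.

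**Notation.** We write $\|\cdot\|$ for the maximum norm and $\mathbf 1=(1,\dots,1)$. The relations $x\le y$ and $x\ll y$ are the componentwise weak and strict orders. For a vector $y$, its largest entry, smallest entry and mean entry are $\max y$, $\min y$ and $\bar y$. The unit vectors are $\mathbf e_i$. Lower closures $\downarrow P$ are taken in $\mathbb R^n_{\ge0}$. For a vector map $g$ and a scalar or scalar function $\varphi$, we abbreviate $g+\varphi\mathbf 1$ to $g+\varphi$. A word $w$ has length $|w|$ and periodic repetition $w^\infty$.

## 2 Preliminaries

### 2.1 Monotone control systems

Fix a compact lower closed set $X\subseteq\mathbb R^n_{\ge0}$ with nonempty interior, a compact lower closed box $Q\supseteq X$, and $R$ such that $\|x\|<R$ on $Q$. Let $D={\downarrow}D_{\max}$, where $D_{\max}$ is a nonempty finite set of pairwise incomparable vectors $d\gg0$. The input set $U$ is nonempty and finite, except in Theorem 5, where $U=[0,1]$. Propositions 1 and 2 cover both cases.

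A *family* is a continuous map $f:Q\times U\to\mathbb R^n_{\ge0}$ such that each $f_u=f(\cdot,u)$ is monotone: $x\le y$ implies $f_u(x)\le f_u(y)$. For a word $w$, the map $f_w$ applies the inputs of $w$ in order. At disturbance *level* $s\ge0$, the system is
$$x(k+1)=f(x(k),u(k))+d(k),\qquad d(k)\in sD.$$

### 2.2 Controlled invariants and the margin

**Definition 1.** A *robust controlled invariant*, or simply an invariant, at level $s$ is a nonempty set $K\subseteq X$ such that
$$\forall x\in K\ \ \exists u\in U:\quad f_u(x)+sD\subseteq K.$$
The *margin* $s^*(f)$ is the supremum of the levels that admit an invariant. For $r=0,1$, we denote by $\mathcal M^r$ the space of $C^r$ families with positive margin, with the $C^r$ topology.

**Proposition 1.** *Each $f\in\mathcal M^0$ has a compact lower closed invariant at level $s^*(f)$. For the uniform topology, $\mathcal M^0$ is open among all families and $s^*$ is continuous on it.*

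In particular, $\mathcal M^1$ is an open subset of a complete metric space, and hence a Baire space.

**Definition 2.** A *finite certificate* is an invariant $\downarrow P$ with $P$ finite. Its size is $\operatorname{card}(P)$. The system $f$ is *exact* if it has a finite certificate at level $s^*(f)$.

## 3 Trajectory-based characterization of the margin

In Sections 3, 4, 6 and 7, the set $D_{\max}$ has one element. After scaling the coordinates, $D_{\max}=\{\mathbf 1\}$, so the worst-case dynamics at level $s$ is the family $f+s$.

**Definition 3.** Let $g$ be a family.

- A *path* of $g$ is a finite or infinite sequence $(x_k,u_k)\in X\times U$ with $g_{u_k}(x_k)\le x_{k+1}$.
- A *trajectory* is a path with equality at every step. A *run* is a trajectory indexed by $\mathbb Z$.
- A *loop* of length $N\ge1$ is a path with $x_N\le x_0$. Its word is $u_0\cdots u_{N-1}$.
- The family $g$ is *critical* if it has a run but $g+\varepsilon$ has none for any $\varepsilon>0$.

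All of these sequences stay in $X$ by definition. In this setting, $x_0$ is *open-loop feasible* with horizon $N$ in the sense of [1] exactly when some trajectory of $f+s$ from $x_0$ satisfies $x_N\le x_j$ for some $j<N$. The next statement collects elementary facts, most of which appear in some form in [1, 2].

**Proposition 2.** *Let $f$ be a family, $s\ge0$ and $g=f+s$.*

*(i) An invariant exists at level $s$ if and only if $g$ has a forward infinite path, if and only if $g$ has a run. Hence $g$ is critical exactly when $s=s^*(f)$.*

*(ii) If one of the following exists, so do the others: a finite certificate of size at most $N$ at level $s$; a loop of length at most $N$; a run of period at most $N$; an open-loop feasible point with horizon at most $N$.*

*(iii) If $g$ has a forward infinite path with input $w^\infty$, then it has a loop with word $w$.*

## 4 Generic exactness of finite certificates

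### 4.1 Main result

**Definition 4.** A system $f\in\mathcal M^0$ is *locked* on a word $w$ if the input of every run of $f+s^*(f)$ is a shift of $w^\infty$.

**Theorem 3.** *Assume that $U$ is finite and $\operatorname{card}(D_{\max})=1$.*

*(i) The locked systems form an open and dense subset of $\mathcal M^1$, and also of $\mathcal M^0$.*

*(ii) Let $f$ be locked on $w$. There are $\varepsilon>0$ and $L\in\mathbb N$ such that every $f'\in\mathcal M^0$ within uniform distance $\varepsilon$ of $f$ has the following properties:*

- *$f'$ is locked on $w$;*
- *at level $s^*(f')$, it has an open-loop feasible point with input word $w$, and a finite certificate of size at most $|w|$;*
- *for $s^*(f')-\varepsilon\le s\le s^*(f')$, every trajectory $(x_k,u_k)_{k\ge0}$ of $f'+s$ follows a shift of $w^\infty$ from time $L$ on.*

Thus, for a generic system, the feasibility test of [1] with one fixed horizon finds an invariant at every level where an invariant exists. The last property says that near the margin the controller has little freedom. Against the maximal disturbance, every safe controller must play $w$ repeatedly after a bounded transient.

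### 4.2 Auxiliary results

The main work is density. We first confine all critical runs to one minimal set. This set has a point near which a long input word is forced, and applying that word makes nearby states almost comparable. A small perturbation can then close a loop while keeping the family critical.

Fix $f\in\mathcal M^1$ whose Jacobians have positive entries. Choose $0<a\le1$ and $b$ such that these entries lie in $[2a,b-a]$, and put
$$\eta=\frac{a^2}{3b},\qquad \Lambda=nb.$$
A nonnegative map $g=f+\varphi$ is *tame* if each $\varphi(\cdot,u):\mathbb R^n\to\mathbb R$ is $\eta$-Lipschitz. For such $g$ and $x,y\in Q$,
$$g_u(x)-g_u(y)=A(x-y),\qquad A=\int_0^1Df_u\big(y+t(x-y)\big)\,dt+\mathbf 1\ell^{\top}.\tag{1}$$
Here $\|\ell\|\le\eta$, with $\ell$ supported on one coordinate where $\|x-y\|$ is attained. The entries of $A$ lie in $[a,b]$. Hence $g$ is a $\Lambda$-Lipschitz family, and for $t\ge0$,
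$$x\ge y+t\mathbf 1\ \Longrightarrow\ g_u(x)\ge g_u(y)+at\mathbf 1.\tag{2}$$

**Lemma 1.** *For each $\kappa>0$ there are $m\ge1$ and $\rho>0$ with the following property. Let $g$ be tame and $W\in U^m$. Let $B\subseteq X$ have diameter at most $\rho$, and suppose that its points stay in $X$ under $W$. Then there is $\Gamma>0$ such that, for all $x,y\in B$ and $\Delta=g_W(x)-g_W(y)$:*

*(i) if $x\ge y+t\mathbf 1$ with $t\ge0$, then $\Delta\ge\Gamma t\mathbf 1$;*

*(ii) if $\max\Delta\ge0$, then $\min\Delta\ge\frac ab\max\Delta-\kappa\Gamma\|x-y\|$.*

A run is *uniformly recurrent* if its shifts return with bounded gaps to each of its neighborhoods in the product topology.

**Lemma 2.** *Let $g$ be tame and critical.*

*(i) No path of $g$ satisfies $x_N\ll x_0$.*

*(ii) If $\varphi\ge0$ is continuous, then $\varphi$ vanishes along every uniformly recurrent run of $g+\varphi$.*

A *core* of $g$ is a set $G\subseteq X\times U$ that is minimal among compact sets containing all the pairs of some run. We write $\Omega_u=\{x:(x,u)\in G\}$ and $\Omega=\bigcup_u\Omega_u$.

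**Lemma 3.** *For every core $G$, there is a point $p_0\in\Omega$ from which exactly one forward infinite trajectory in $G$ starts.*

We call this the *reference trajectory* and denote it by $(p_k,v_k)_{k\ge0}$.

**Lemma 4.** *Let $g$ be tame and critical, with a core $G$. Put $V(x,u)=\min\{1,\operatorname{dist}(x,\Omega_u)\}$, with value $1$ if $\Omega_u$ is empty. If $\delta>0$ and $h=g+\delta V$ is tame, then $h$ is critical, $G$ is a core of $h$, and every run of $h$ lies in $G$.*

**Lemma 5.** *Let $0<\delta<\eta$. Let $h=f+\varphi\ge\delta\mathbf 1$ be critical, with $\varphi$ $(\eta-\delta)$-Lipschitz, and suppose that all runs of $h$ lie in one core. Then there is a $\delta$-Lipschitz function $\psi:\mathbb R^n\to[-\delta,\delta]$ such that $h+\psi$ is critical and has a loop.*

## 5 Several maximal disturbances and infinitely many inputs

The verification algorithm of [1] allows any finite set $D_{\max}$, but generic exactness does not extend to that setting.

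**Theorem 4.** *If $U$ is finite and $\operatorname{card}(D_{\max})\ge2$, then $\mathcal M^1$ has a nonempty open subset containing no exact system.*

With Theorem 3, this gives a characterization: for finite $U$, exact systems are dense in $\mathcal M^1$ if and only if $D$ has a greatest element.

The obstruction resembles a boundary crisis [17]. At the margin, one disturbance brings the state onto the stable manifold of a saddle of the dynamics under another disturbance. Every closed lower closed invariant must contain the resulting infinite orbit, and there is no room to round its points upward.

Finiteness of $U$ is needed for a different reason. With an interval of inputs, a small perturbation can favor a long cycle near any given short one.

**Theorem 5.** *Let $U=[0,1]$, $n\ge2$ and $\operatorname{card}(D_{\max})=1$, with the $C^1$ topology taken in $(x,u)$. Then $\mathcal M^1$ has a nonempty open subset in which the exact systems are meagre.*

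## 6 Computation of the margin

A search over loops gives lower bounds on the margin. Locking also provides a way to recognize the last of these bounds.

> **Algorithm 1: Computation of the margin**
>
> **Input:** $f\in\mathcal M^0$, with $U$ finite and $D_{\max}=\{\mathbf 1\}$.
>
> **Output:** the margin and an optimal word.
>
> For $N=1,2,\dots$:
>
> 1. Find the largest level $s_N$ at which $f+s_N$ has a loop of length at most $N$. If there is no such level, go to the next $N$.
> 2. Let $w$ be the word of a shortest loop of $f+s_N$.
> 3. List all trajectories $(x_k,u_k)_{0\le k\le3N}$ of $f+s_N$ with $x_0=0$.
> 4. If $u_N\cdots u_{N+|w|}$ is a factor of $w^\infty$ for each of them, return $(s_N,w)$.

**Proposition 6.** *Algorithm 1 stops if and only if $f$ is locked. When it stops, $s_N=s^*(f)$ and $f$ is locked on $w$.*

Step 1 consists of finitely many optimization problems over compact sets. If $f$ and $X$ are semialgebraic with rational coefficients, every step can be carried out exactly by quantifier elimination.

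## 7 Example

The exceptional set in Theorem 3 is not empty, even among planar affine systems. As in the counterexample to the finiteness conjecture in [18], the reason is a Sturmian orbit. Take $U=\{1,2\}$ and
$$f_u(x)=\frac18\begin{pmatrix}5&1\\1&5\end{pmatrix}x+\mathbf e_u,\qquad X=[0,4+2\theta]\times[0,5-2\theta].$$
By [19], we can choose $\theta\in(0,\frac12)$ so that $[\theta,\theta+\frac12]$ contains a nonempty compact invariant set of the map $t\mapsto2t\bmod1$, but no periodic orbit.

At level $\frac12$, the sum $S$ of the coordinates satisfies $S^+=\frac34S+2$, so $S=8$ along every run. Write $x=(3+2t,\,5-2t)$. The two inputs act by $t\mapsto(t+1)/2$ and $t\mapsto t/2$, and the constraint becomes $t\in[\theta,\theta+\frac12]$. Hence $f+\frac12$ has a run but no periodic run.

If a higher level had a run, two sufficiently close states on it would give a loop of $f+\frac12$. Therefore $s^*(f)=\frac12$, and $f$ is not exact.

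## 8 Conclusion

Finite certificates generically reach the disturbance margin when there are finitely many inputs and one maximal disturbance, and both conditions are needed. Genericity here refers to all $C^1$ monotone maps: our perturbations need not preserve linearity or the sparsity of a network. We also give no a priori bound on the length of the optimal word. Density in $C^r$ for $r\ge2$, and within affine or sparse classes, remains open.

## Appendix A: Proofs

We use three standard facts.

- *Comparison.* If we start below the initial state of a path and apply its inputs, the resulting trajectory stays below the path, and hence in $X$.
- *Compactness.* If $g^j\to g$ uniformly, then trajectories of $g^j$ on intervals exhausting $\mathbb Z$ have a subsequence converging termwise to a run of $g$.
- *Birkhoff recurrence.* Every nonempty closed shift-invariant set of runs contains a uniformly recurrent run.

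**Proof of Proposition 1:**

By monotonicity, continuity and compactness of $U$, the closure of the lower closure of an invariant is an invariant. So for $s<s^*$ the maximal invariant $K_s$ is compact and lower closed, and it decreases with $s$. The intersection $K$ of these sets is nonempty. For $x\in K$, take a limit $u$ of inputs that are admissible for $K_s$ as $s\uparrow s^*$. Then $f_u(x)+s^*D\subseteq K$.

Let $d_0$ be the least entry of the vectors in $D_{\max}$. If $\|f'-f\|\le\varepsilon d_0$ and $\varepsilon\le s$, then a lower closed invariant of $f$ at level $s$ is an invariant of $f'$ at level $s-\varepsilon$. This gives openness and continuity. ∎

**Proof of Proposition 2:**

(i) An invariant yields a forward infinite trajectory under the disturbance $s\mathbf 1$. Conversely, the lower closure of the states of a forward infinite path is an invariant. Such a path gives a trajectory by comparison, and a run by compactness.

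(ii) In a certificate $\downarrow P$, each $p\in P$ has $u\in U$ and $p'\in P$ with $g_u(p)\le p'$. Following these successors gives a loop of length at most $\operatorname{card}(P)$. Conversely, a loop gives the certificate ${\downarrow}\{x_0,\dots,x_{N-1}\}$.

For a loop with word $w$, the iterates $g_w^j(x_0)$ decrease to a fixed point of $g_w$, which gives a periodic run. The states of a periodic run are feasible, and every feasible trajectory contains a loop.

(iii) Let $N=|w|$ and put $y_k=\inf_{j\ge0}x_{k+jN}$ componentwise. Then $(y_k,u_k)$ is a path, and $y_k\le y_{k+N}$. The limits $z_k=\lim_jy_{k+jN}$ lie in $X$, form a path by continuity, and satisfy $z_N=z_0$. ∎

**Proof of Lemma 1:**

Choose $m$ with $2\frac ba(1-a^2/b^2)^m\le\kappa$. Choose $\rho$ so that each entry of each $Df_u$ varies by at most $\eta$ on sets of diameter $\rho\max\{1,\Lambda\}^m$.

By (1), $\Delta=A_m\cdots A_1(x-y)$. If $A_j'$ denotes the corresponding matrix for another pair in $B$, its entries differ from those of $A_j$ by at most $3\eta=a^2/b$. Hence $A_j\le(1+a/b)A_j'$ entrywise.

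Put $\mu^0=\mathbf 1$ and $\mu^j=A_j\mu^{j-1}$. The ratio of two entries of $\mu^j$ is at most $b/a$. Let $\Gamma\ge a^m$ be the infimum of $\min\mu^m$ over all pairs in $B$. Then (i) holds, and for every pair,
$$\max\mu^m\le\frac ba\Big(1+\frac ab\Big)^m\Gamma.\tag{3}$$

The matrix $\operatorname{diag}(\mu^j)^{-1}A_j\operatorname{diag}(\mu^{j-1})$ is stochastic. Each of its rows dominates $a/b$ times the probability vector proportional to $\mu^{j-1}$. It therefore contracts the difference between the largest and smallest entries of a vector by the factor $1-a/b$. Thus the numbers $q_i=\Delta_i/\mu_i^m$ satisfy
$$\max q-\min q\le2(1-a/b)^m\|x-y\|.$$
If $\max\Delta\ge0$, then $\max q\ge\max\Delta/\max\mu^m$, and so
$$\Delta_i=\mu_i^mq_i\ge\frac ab\max\Delta-2(1-a/b)^m\,\|x-y\|\max\mu^m.$$
Now (3) gives (ii). ∎

**Proof of Lemma 2:**

(i) Suppose $x_N\ll x_0$, and choose $y_0$ with $x_N\ll y_0\ll x_0$. By (2), the trajectory from $y_0$ with the same inputs satisfies $y_k\ll x_k$ for $k\le N$. These strict inequalities persist for $g+\varepsilon$ when $\varepsilon$ is small. Then $g+\varepsilon$ has a loop, and hence a run, which contradicts criticality.

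(ii) Suppose $\varphi>c>0$ somewhere on such a run. By uniform recurrence, for some $L$ this happens at least once in every $L$ consecutive steps. By (2), the trajectory of $g$ from $x_0$ with the same inputs satisfies $y_k\le x_k-a^Lc\mathbf 1$ for all $k\ge L$. For some $k\ge L$ we have $\|x_k-x_0\|<a^Lc$. Then $y_k\ll x_0$, contrary to (i). ∎

**Proof of Lemma 3:**

We first record two facts about cores. By compactness and Zorn's lemma, every compact set containing a run contains a core. By minimality, every run in a core $G$ is dense in $G$.

It follows that both $\pi(x,u)=x$ and $\gamma(x,u)=g_u(x)$ map $G$ onto $\Omega$. In particular, a forward infinite trajectory in $G$ starts at each point of $\Omega$.

Neither map sends a proper closed subset $G'\subset G$ onto $\Omega$. Indeed, if $\pi(G')=\Omega$, each pair of $G'$ has a successor in $G'$. If $\gamma(G')=\Omega$, each pair of $G'$ has a predecessor in $G'$. In either case $G'$ contains arbitrarily long trajectories, and hence a run.

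Let $\sigma$ be either map, and use the relative topologies of $G$ and $\Omega$. Preimages and images under $\sigma$ of closed nowhere dense sets are nowhere dense, for the following reasons.

- If $\sigma^{-1}(Z)$ contains a nonempty open set $O$, then $Z$ contains the nonempty open set $\Omega\setminus\sigma(G\setminus O)$.
- If $F$ is closed and $\sigma(F)$ contains a nonempty open set $O$, then the closed set $F\cup\sigma^{-1}(\Omega\setminus O)$ maps onto $\Omega$. It therefore equals $G$, and $F\supseteq\sigma^{-1}(O)$.

For $u\ne v$, the set $\Omega_u\cap\Omega_v$ contains no nonempty open set $O$, since otherwise $\pi$ would map $G\setminus(O\times\{v\})$ onto $\Omega$. As $U$ is finite, $Z_0=\bigcup_{u\ne v}(\Omega_u\cap\Omega_v)$ is closed and nowhere dense. So are the sets $Z_{j+1}=\pi(\gamma^{-1}(Z_j))$.

By Baire's theorem, some $p_0\in\Omega$ lies in no $Z_j$. A trajectory in $G$ from $p_0$ never meets $Z_0$, so its input is determined at every step. ∎

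**Proof of Lemma 4:**

We have $h\ge g$, with equality on $G$. Hence $h$ is critical and $G$ is a core of $h$. Let $(x_k,u_k)$ be a run of $h$. It is also a path of $g$.

*Step 1: limit points.* The forward shifts of this run accumulate on a uniformly recurrent run of $h$, and so do its backward shifts. By Lemma 2(ii), these two limit runs lie in $G$, and so they are dense in $G$. Thus every point of $\Omega$ is a limit point of $x_k$ both as $k\to\infty$ and as $k\to-\infty$. Lemma 2(i) now gives:

(a) no path of $g$ starting at some $x_j$ ends at a point $y\ll q$ with $q\in\Omega$;

(b) no $x_j$ satisfies $x_j\gg q$ with $q\in\Omega$.

Indeed, in (a) an earlier $x_k$ would satisfy $x_k\gg y$, and in (b) a later $x_k$ would satisfy $x_k\ll x_j$.

The forward shifts also accumulate on a run in $G$ that is at $p_0$ at time zero. From that time on, this limit is the reference trajectory.

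*Step 2: excluding a departure from $G$.* Suppose that some pair, say $(x_0,u_0)$, is outside $G$. Then $V(x_0,u_0)>0$. By (2), the trajectory of $g$ from $x_0$ with the same inputs is $\ll x_k$ for all $k\ge1$. By (a), $x_k\notin\Omega$ for $k\ge1$.

Take $m,\rho$ from Lemma 1 for $\kappa=a\delta/(2b\Lambda)$, and put $W=v_1\cdots v_m$. By Step 1, there are times $j\ge1$ with $x_j$ arbitrarily close to $p_0$ and $u_j\cdots u_{j+m}=v_0W$. Let $q$ be a point of $\Omega$ nearest to $x_j$, and put $e=\|x_j-q\|\in(0,1)$.

The point $q$ is also close to $p_0$. By compactness and the uniqueness in Lemma 3, the forward infinite trajectories in $G$ from $q$ then begin with $v_0W$. Put
$$x'=x_{j+1},\qquad y'=g_{v_0}(x_j),\qquad q'=h_{v_0}(q).$$
Then $y'\le x'-\delta e\mathbf 1$, $\|x'-q'\|\le\Lambda e$ and $h_W(q')\in\Omega$. All three points tend to $p_1$ as $x_j\to p_0$. So for a suitable $j$, Lemma 1 applies to $h$ and $B=\{x',y',q'\}$.

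Let $\Delta=h_W(x')-h_W(q')$. By (b), $\min\Delta\le0$. By Lemma 1(ii),
$$\max\Delta\le\frac ba\kappa\Gamma\Lambda e=\tfrac12\Gamma\delta e,$$
a bound that is trivial if $\max\Delta<0$. Lemma 1(i) then gives
$$h_W(y')\le h_W(x')-\Gamma\delta e\mathbf 1\ll h_W(q').$$
The states $x_j,y',\dots,h_W(y')$ form a path of $g$, which contradicts (a). ∎

**Proof of Lemma 5:**

If $h$ has a loop, take $\psi=0$. Otherwise, the reference trajectory of the core $G$ satisfies $p_k\ne p_0$ for all $k\ge1$. Take $m,\rho$ from Lemma 1 for $\kappa=a\delta/(8b\Lambda)$, and put $W=v_1\cdots v_m$.

*Step 1: a perturbation with a movable center.* Let $r\in(0,1)$ be small. For $p\in Q$ define
$$\psi_p(x)=\delta\max\Big\{0,\ \tfrac12\big(r-\|p-p_0\|\big)-\|x-p\|\Big\}.$$
This function is $\delta$-Lipschitz with values in $[0,\delta r/2]$. The open set $B_p=\{\psi_p>0\}$ lies within distance $r$ of $p_0$.

By comparison and compactness, there is a unique $t(p)\in[0,\delta r/2]$ such that $h-\psi_p+t(p)$ is critical. Moreover, $|t(p)-t(q)|\le\sup|\psi_p-\psi_q|$, so $t(\cdot)$ is continuous.

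We have $t(p_0)>0$. Otherwise, Lemma 2(ii) applied to $h-\psi_{p_0}$ would make $\psi_{p_0}$ vanish along a uniformly recurrent run of $h$. This is impossible, because that run is dense in $G$ and $\psi_{p_0}(p_0)>0$.

Now fix $p\in Q$ maximizing $t(\cdot)$. Put $t=t(p)>0$ and $\tilde h=h-\psi_p+t$. Let $(x_k,u_k)$ be a uniformly recurrent run of $\tilde h$. It meets $B_p$, since otherwise it would be a run of $h+t$. Let $k_0<k_1<\cdots$ be successive times of visits to $B_p$, and put $e_i=\|x_{k_i}-p\|$.

If all $e_i$ vanish, then $\tilde h$ has a loop and $\psi=t-\psi_p$ works. Otherwise, recurrence gives
$$\sum_ie_i=\infty.\tag{4}$$

*Step 2: the inputs after a visit are forced.* If $r$ is small enough, then for every $i$,
$$u_{k_i}\cdots u_{k_i+m}=v_0W\qquad\text{and}\qquad k_{i+1}\ge k_i+m+1.\tag{5}$$
If not, let $r\to0$, shift an offending visit to time zero, and pass to a limit. The limit is a run of $h$ through $p_0$. It lies in $G$, so it continues as the reference trajectory. This contradicts either the choice of inputs or $p_k\ne p_0$.

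*Step 3: finding an ordered return.* Put
$$x_i'=x_{k_i+1},\qquad y_i'=x_i'-\tfrac\delta2e_i\mathbf 1.$$
Since $h\ge\delta\mathbf 1$, we have $y_i'\ge0$. For small $r$, all these points are within $\rho/2$ of $p_1$. Also $\|x'_{i+1}-x'_i\|\le\Lambda(e_i+e_{i+1})$.

Apply Lemma 1 to $h+t$ and the set of these points. Let $z_i=(h+t)_W(x_i')$ and $\hat z_i=(h+t)_W(y_i')$. By (5), $z_i=x_{k_i+m+1}$. By Lemma 1(i),
$$\hat z_i\le z_i-\tfrac\delta2\Gamma e_i\mathbf 1.$$

We claim that $\hat z_{i+1}\le z_i$ for some $i$. Otherwise $\max(z_{i+1}-z_i)>\frac\delta2\Gamma e_{i+1}$ for every $i$, and Lemma 1(ii) gives
$$\min(z_{i+1}-z_i)\ge\frac{a\delta\Gamma}{8b}\,(3e_{i+1}-e_i).$$
Summing over $i$ and using (4) makes $z_i$ unbounded, which is impossible.

*Step 4: moving the center.* Fix such an $i$, and put $q=x_{k_{i+1}}$ and $\hat h=h-\psi_q+t$. Since $q\in B_p$,
$$\psi_q(q)\ge\tfrac\delta2\big(r-\|p-p_0\|-e_{i+1}\big)=\psi_p(q)+\tfrac\delta2e_{i+1}.$$
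Hence $\hat h_{v_0}(q)\le y'_{i+1}$.

Follow the run from $z_i$ to $q$, step to $y'_{i+1}$ with input $v_0$, and then follow $h+t$ along $W$ to $\hat z_{i+1}\le z_i$. The first and last parts are trajectories of $h+t\ge\hat h$. So the whole sequence is a loop of $\hat h$.

It follows that $t(q)\ge t$. By the choice of $p$, $t(q)=t$. Thus $\hat h$ is critical, and $\psi=t-\psi_q$ works. ∎

**Proof of Theorem 3:**

*Proof of (ii).* Let $N=|w|$. There are $\varepsilon_0>0$ and $L$ with the following property:

(∗) if $g$ is within uniform distance $\varepsilon_0$ of $f+s^*(f)$, then in every trajectory of $g$ indexed by $[-L,L+N]$, the word $u_0\cdots u_N$ is a factor of $w^\infty$.

Otherwise, compactness would give a run of $f+s^*(f)$ that contradicts locking.

A sequence whose windows of length $N+1$ are all factors of $w^\infty$ is a shift of $w^\infty$. By continuity of the margin, (∗) applies to $f'+s$ for all the stated $f'$ and $s$ when $\varepsilon$ is small. This proves the first and third properties. The second follows from Proposition 2(iii), since the initial state of a loop is feasible with the same word.

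*Proof of (i).* Openness follows from (ii). Let $f\in\mathcal M^1$. After adding a small multiple of $(1+\sum_ix_i)\mathbf 1$, we may assume that $f\gg0$ and that its Jacobians are positive. Put $s^*=s^*(f)$, and take $\delta\le\eta/3$ so small that $f\ge2\delta\mathbf 1$.

Apply Lemma 4 to $f+s^*$ and one of its cores, and then apply Lemma 5. We obtain a critical family
$$h'=f+s^*+\delta V+\psi$$
that has a loop, and therefore a periodic run. A periodic run of least period has distinct states within one period. Its pairs form a core $G'$, and its shifts are the only runs in $G'$.

Apply Lemma 4 to $h'$ and $G'$, with corresponding function $V'$. The system
$$f''=f+\varphi,\qquad\varphi=\delta V+\psi+\delta V',$$
lies in $\mathcal M^0$, has margin $s^*$, and is locked. The function $\varphi$ is $3\delta$-Lipschitz with values in $[-\delta,3\delta]$.

Mollifying $\varphi$ preserves these bounds and changes it arbitrarily little in the uniform norm. By (ii), we get a locked system in $\mathcal M^1$ at $C^1$ distance $O(\delta)$ from $f$. This proves density in $\mathcal M^1$.

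Finally, $\mathcal M^1$ is dense in $\mathcal M^0$: extend a family to $\mathbb R^n$ by the monotone projection onto $Q$, and mollify. ∎

**Proof of Theorem 4:**

*Construction.* The statement is unchanged if we multiply $D$ by a positive number or dilate the state space. We may therefore assume that $d+20\cdot\mathbf 1\in X$ for all $d\in D_{\max}$, and that $\max(d'-d)\ge30$ for distinct $d,d'\in D_{\max}$. Fix distinct $\alpha,\beta\in D_{\max}$, and note that $n\ge2$.

Choose smooth nondecreasing functions on $\mathbb R$ as follows:

- $\chi=0$ on $(-\infty,-2]$ and $\chi=1$ on $[-1,\infty)$;
- $\zeta=0$ on $(-\infty,12]$ and $\zeta=1$ on $[12.5,\infty)$;
- $\phi\ge1$, with $\phi(t)=2t-10$ on $[7,9]$ and $\phi\ge R+1$ on $[9.5,\infty)$.

Let $c=(14,2,8,\dots,8)$, so that $\bar c=8$. Define
$$T_\alpha(y)=c+(\zeta(y_1)-1)\mathbf 1,\qquad T_\beta(y)=\tfrac14y+\phi(\bar y)\mathbf 1,$$
and $T_d=0$ for the other $d\in D_{\max}$. Put
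$$F(x)=\sum_{d\in D_{\max}}T_d(x-d)\prod_{i=1}^n\chi(x_i-d_i).$$
The map $F$ is smooth, nonnegative and monotone. It satisfies $F(y+d)=T_d(y)$ on $[-1,20]^n$, and $F(y+\beta)\ge T_\beta(y)$ for all $y\ge-\mathbf 1$.

Assign $F$ to one input $u_0$, and the constant $(R+1)\mathbf 1$ to all other inputs. Let $f$ be a family $C^1$-close to this one, so that only $u_0$ can be used. Let $s\in[1-\sigma,1+\sigma]$, and put $S_d(y)=f_{u_0}(y+sd)$.

We choose first $\sigma$ and then the neighborhood small. Then $S_d$ is $C^1$-close to $T_d$ on $Y=[0,15]^n$, and the following hold.

1. The iterates $S_\alpha^k(0)$ converge to a fixed point $y^0$ of $S_\alpha$ with $\|y^0-c\|\le0.1$, which depends continuously on $(f,s)$. Indeed, $T_\alpha^2(0)=c$ and $T_\alpha$ is constant near $c$.
2. If $y\in Y$ and $\bar y\le8.75$, then $S_\beta(y)\le11.5\cdot\mathbf 1$. If also $\bar y\le7.5$, then $S_\beta(y)$ has mean less than $7.5$.
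3. We have $S_\alpha(y)\le y^0$ for $0\le y\le11.5\cdot\mathbf 1$, and $S_d\le y^0$ on $Y$ for $d\ne\alpha,\beta$.
4. On the convex set $Z=\{y\in Y:7.5\le\bar y\le8.75\}$, the Jacobian of $S_\beta$ is close to $\frac14I+\frac2n\mathbf 1\mathbf 1^\top$. So $S_\beta$ is injective on $Z$, and it at least doubles the difference between the means of two ordered points of $Z$.

Put $y^k=S_\beta^k(y^0)$. Call the level $s$ *good* if $\bar y^k\le8.75$ for all $k$.

*An invariant exists exactly at the good levels.* If $s$ is good, then ${\downarrow}\{y^k+sd:k\ge0,\ d\in D_{\max}\}$ is an invariant, by properties 1–3.

Conversely, suppose an invariant $K$ exists. We may take it compact and lower closed. Put $J=\{y\ge0:y+sD\subseteq K\}$. This set is compact and lower closed, and it contains $f_{u_0}(K)$. Hence $0\in J$ and $S_d(J)\subseteq J$ for all $d$, so every $y^k$ lies in $J$.

If some $y\in J$ had $\bar y\ge8.75$, then $S_\beta(y)$ would have mean at least $9.6$, and $S_\beta^2(y)\ge R\mathbf 1$ would lie outside $J$. So all points of $J$ have mean less than $8.75$, and $s$ is good.

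*The margin.* For the unperturbed map, $y^0=c$, and while $y^k\in Z$,
$$\bar y^{k+1}-8=\tfrac94\big(\bar y^k-8+(s-1)\bar\beta\big).$$
At $s=1+\sigma$ the mean exceeds $8.75$ in finite time. At $s=1-\sigma$ it decreases below $7.5$ in finite time, and then stays there by property 2. Both behaviors persist for nearby $f$, so $1-\sigma\le s^*(f)<1+\sigma$.

From now on let $s=s^*(f)$, so that all $\bar y^k<8.75$. If some $\bar y^k$ were less than $7.5$, slightly higher levels would also be good. Hence $y^k\in Z$ for all $k$.

*No finite certificate exists.* Suppose that $K={\downarrow}P$ is an invariant with $P$ finite. Each $y^k$ is a maximal element of $J$. Otherwise there would be $y\in J\cap Y$ with $y\ge y^k$ and $y\ne y^k$. The $S_\beta$-iterates of both points would stay in $Z$, while the difference of their means would at least double at each step.

For each $k$ there is $p\in P$ with $y^k+s\beta\le p$. Then $y^{k+1}\le f_{u_0}(p)\in J$, and maximality gives $y^{k+1}=f_{u_0}(p)$. So the orbit $(y^k)$ is finite. Since $S_\beta$ is injective on $Z$, we get $y^k=y^0$ for some $k\ge1$. This is impossible, because $y^k\le11.5\cdot\mathbf 1$ and the first entry of $y^0$ is at least $13.9$. ∎

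**Proof of Theorem 5:**

Normalize $D_{\max}=\{\mathbf 1\}$, and choose $c>0$ with $[0,c]^n\subseteq X$. Let $\mathcal O$ consist of the $f\in\mathcal M^1$ such that:

- at every point, $f\gg0$, $\partial_uf\ne0$, and $D_xf$ is invertible with positive entries;
- $f(x,u)\notin X$ whenever $u\in\{0,1\}$ or $\|x\|\ge c$.

This set is open. For small $\tau>0$ it contains
$$\tau\big(x+(1+\bar x)\mathbf 1+u\mathbf e_1\big)+\big(\phi(\bar x)+R(2u-1)^2\big)\mathbf 1,$$
where $\phi$ is smooth and nondecreasing, vanishes on $[0,c/(2n)]$, and has $\phi(c/n)=R$.

Let $E_N$ be the set of $f\in\mathcal O$ such that $f+s^*(f)$ has a loop of length at most $N$. It is closed in $\mathcal O$, by compactness and Proposition 1. By Proposition 2, it suffices to show that $E_N$ has empty interior.

Let $f\in E_N$ and $g=f+s^*(f)$. Take a periodic run $(x_k,u_k)$ of $g$ of least period $l$. Its states within one period are distinct, and its pairs are interior to $[0,c]^n\times[0,1]$. Let $A_k=D_xf(x_k,u_k)$, $B_k=\partial_uf(x_k,u_k)$ and $M=A_{l-1}\cdots A_0$.

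*A long approximate cycle.* Choose an integer $\nu>N$ such that $\omega=e^{2\pi i/\nu}$ is not an eigenvalue of $M$. Put $v_k=\omega^j$ for $k=jl+l-1$, and $v_k=0$ otherwise. The solution of
$$\xi_{k+1}=A_k\xi_k+B_kv_k,\qquad\xi_0=(\omega I-M)^{-1}B_{l-1},$$
satisfies $\xi_{k+l}=\omega\xi_k\ne0$. For a generic $\lambda\in\mathbb C$ and each $k$, the $\nu$ vectors $\operatorname{Re}(\lambda\omega^j\xi_k)$, $0\le j<\nu$, are distinct. Define
$$o_k=(x_k,u_k)+\varepsilon\operatorname{Re}\big(\lambda(\xi_k,v_k)\big),\qquad O=\{o_k\}.$$
For small $\varepsilon$, this sequence lies in $X\times U$ and has period $\nu l$. Its $\nu l$ states are at least $c_1\varepsilon$ apart, for some constant $c_1>0$. It satisfies the equations of $g$ with error at most $\theta$, where $0<\theta=o(\varepsilon)$.

Fix a small $\delta>0$. Let $\varphi$ be a smooth $\delta$-Lipschitz function within $\theta$ of $\delta\operatorname{dist}(\cdot,O)-2\theta$. Since $\varphi\le-\theta$ on $O$, the sequence $(o_k)$ is a loop of $h=g+\varphi$. Hence $s^*(f+\varphi)\ge s^*(f)$.

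*No short cycle remains.* Suppose that $h$ has a run $(x_k',u_k')$ of period $N'\le N$. Choose $c_2>0$, independent of $\varepsilon$, small relative to $c_1$ and the Lipschitz constant of $h$.

If all pairs of this run were within $c_2\varepsilon$ of $O$, a pair near $o_k$ would always be followed by a pair near $o_{k+1}$. Then $\nu l$ would divide $N'$, which is impossible. So at some time, say zero, $\varphi\ge\delta c_2\varepsilon-3\theta$. At all times, $\varphi\ge-3\theta$.

Let $a>0$ be a lower bound for the entries of $D_xf$. The trajectory of $g$ from $x_0'$ with the same inputs satisfies $y_k\le x_k'-t_k\mathbf 1$ for $1\le k\le N'$, where
$$t_1=\delta c_2\varepsilon-3\theta,\qquad t_{k+1}=at_k-3\theta,$$
and all these numbers are positive for small $\varepsilon$. Thus $y_{N'}\ll x_0'$. This contradicts Lemma 2(i), whose proof does not use finiteness of $U$.

So $f+\varphi$ has no loop of length at most $N$ at any level $s\ge s^*(f)$. It lies outside $E_N$, and it is arbitrarily $C^1$-close to $f$. ∎

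**Proof of Proposition 6:**

Suppose the algorithm stops at stage $N$. Since $s_N\le s^*$, every run of $f+s^*$ is a path of $f+s_N$. By comparison, each of its input windows of length $3N+1$ appears in Step 3. The test then shows that its input is a shift of $w^\infty$, so $f$ is locked on $w$. By Proposition 2(iii), $f+s^*$ has a loop of length $|w|\le N$. Hence $s_N=s^*$.

Conversely, let $f$ be locked on $w_0$. For $N\ge|w_0|$, we have $s_N=s^*$ and $|w|\le|w_0|$, and $w^\infty$ is a shift of $w_0^\infty$. By (∗), the test succeeds for all large $N$. ∎
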